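# Estimating the summary plot of a sparse reduction in high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhao, Chen and Zhu argued that, when the number of predictors $p$ exceeds the sample size $n$, dimension reduction should target the reduced predictors rather than a subspace. With $s$ relevant predictors, their target cannot be estimated with root mean squared error of smaller order than $\sqrt\tau$, where $\tau=s\log(ep/s)/n$. We show that the *plot* of the sliced response against the reduced predictors can be estimated much more accurately. Suppose that the predictors are sub-Gaussian and elliptical, that $\tau$ is small, and that the structural dimension $d<s$, the number of slices and a small lower bound on the inverse-regression signal are fixed. We construct, by exhaustive search, a sparse linear reduction whose plot has Wasserstein error $O(r_n+\tau)$, where $r_n$ is the sampling error with a known subspace. No smoothness of the regression and no eigenvalue bound on the covariance matrix are needed. Apart from a logarithm in $r_n$ when $d=2$, this rate is minimax for $s\le p^{1/2-\varepsilon}$, and within a factor $\sqrt{\log n}$ of minimax for larger $s$. In an explicit example, the rank-constrained group LASSO with its theoretical penalty has plot error of order at least $\sqrt\tau$.

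Keywords: Minimax lower bound; Model-free dimension reduction; Sparsity; Sufficient summary plot

## 1 Introduction

A regression with thousands of predictors cannot be inspected directly. Sufficient dimension reduction (Li 1991, Cook 1998) replaces $X\in\mathbb R^p$ by a few combinations $\beta^\top X$ such that $Y\perp\!\!\!\perp X\mid\beta^\top X$. The analyst then examines the points $(\beta^\top x_i,y_i)$, known as a sufficient summary plot, and uses them to choose a model. This paper asks how well that plot can be recovered when $p\ge n$ and $\beta$ has $s$ non-zero rows.

Wang et al. (2015) observed that later stages of an analysis use the reduced predictors and not the subspace spanned by $\beta$. They wrote sliced inverse regression as a reduced-rank regression of slice indicators on $X$, with coefficient matrix $B^0$, and estimated $\mathbf XB^0$ by a rank-constrained group LASSO. For fixed rank and number of slices, their bound on the total squared error is of order $s^2+s\log n\log p$, divided by a squared restricted eigenvalue.

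Later work settled the rate for the subspace. Put $\tau=s\log(ep/s)/n$. When the signal has strength $\kappa$, the minimax error in several closely related models is of order $\delta=\min(1,\sqrt\tau/\kappa)$; see Tan et al. (2020), Lin et al. (2021) and Huang et al. (2023). For the plot, these results give the error $\delta$ plus a sampling error, by matching each estimated point with its true position.

Other work estimates the link in a single-index model. Alquier & Biau (2013) obtained sparse prediction bounds for smooth links, in which the root mean squared error again contains a term of order at least $\sqrt\tau$. Sawaya et al. (2024) obtained logarithmic rates for smooth monotone links when $p$ is proportional to $n$. Certain scalar summaries are known to be easier to estimate than the coefficient vector (Cai & Guo 2017, Kong & Valiant 2018).

A plot, however, does not record which point belongs to which observation, so matching points individually may be wasteful. We show that the cost of not knowing the subspace can be reduced from $\delta$ to $\delta\sqrt\tau$, for the whole plot and for arbitrary measurable links. We prove that this cost cannot be reduced further when $s\le p^{1/2-\varepsilon}$, and by at most a factor $\sqrt{\log n}$ otherwise. The improvement needs a new estimator, since that of Wang et al. (2015) pays the full cost $\delta$.

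Subsections 2.1 and 2.2 describe the setting. Subsections 2.3 and 2.4 introduce a symmetry criterion and the estimator, and Subsection 2.5 states the upper and lower bounds. Section 3 gives the example for the group LASSO. All proofs are in Section 4.

## 2 Methodology

### 2.1 Notation

We observe independent copies $(x_i,y_i)$, $i=1,\dots,n$, of $(X,Y)\in\mathbb R^p\times\{1,\dots,G\}$. Let $\mathbf X$ be the $n\times p$ design matrix, $\mathbf L=(I(y_i=g))$ the $n\times G$ matrix of slice indicators, $\Sigma=E(XX^\top)$ and $\hat\Sigma=\mathbf X^\top\mathbf X/n$. We write $P$ and $P_n$ for the population and sample averages, and $|\cdot|$ for the Euclidean norm. For a vector or matrix $M$ with $p$ rows, put
$$\|M\|=\|\Sigma^{1/2}M\|_F,\qquad \|M\|_n=\|\hat\Sigma^{1/2}M\|_F .$$
We call $M$ *$k$-sparse* if it has at most $k$ non-zero rows. The letter $O$ denotes a $d\times d$ orthogonal matrix. Define
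$$\tau=\frac{s\log(ep/s)}{n},\qquad 
r_n=\begin{cases}n^{-1/2},&d=1,\\ n^{-1/2}\log(1+n),&d=2,\\ n^{-1/d},&d\ge3.\end{cases}$$

The integers $1\le d<G$ and the sub-Gaussian constant $\nu\ge1$ below are fixed. Positive constants $c,C,\tau_0,n_0$ depend only on them unless stated otherwise. **Throughout we assume $p\ge n\ge n_0$, $d<s\le p$ and $\tau\le\tau_0$**, with $n_0$ large and $\tau_0$ small enough. In particular,
$$n\tau\ge\log p\ge\log n,\qquad s\le\tau_0p,\qquad 1/\tau\le p/s .$$

### 2.2 A short review of summary plots

We use the distributional assumptions of Wang et al. (2015), without their restricted eigenvalue condition.

**(C1)** The matrix $\Sigma$ is non-singular, $Z=\Sigma^{-1/2}X$ is spherically symmetric about zero, and $E\exp(v^\top Z)\le\exp(\nu^2|v|^2/2)$ for all $v$.

**(C2)** $Y\perp\!\!\!\perp X\mid\beta^\top X$ for an $s$-sparse $\beta\in\mathbb R^{p\times d}$ with $\beta^\top\Sigma\beta=I_d$.

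Let $B^0$ have columns $\Sigma^{-1}E\{XI(Y=g)\}$. These lie in $\mathrm{span}(\beta)$, because $E(X\mid\beta^\top X)=\Sigma\beta\beta^\top X$. Bessel's inequality gives $\|B^0\|\le1$. For $0<\kappa\le1$, let $\mathfrak P(\kappa)$ be the class of laws satisfying (C1), (C2) and
$$\sigma_d(\Sigma^{1/2}B^0)\ge\kappa,$$
where $\sigma_d$ is the $d$-th largest singular value. In this class $\mathrm{span}(\beta)$ is the central subspace. The functions $u\mapsto \mathbb P(Y=g\mid\beta^\top X=u)$ need only be measurable.

For $M\in\mathbb R^{p\times d}$, let $\mu_M$ be the law of $(M^\top X,Y)$, and let $\hat\mu_M$ be the empirical law of the points $(M^\top x_i,y_i)$. Our target is the population summary plot $\mu_\beta$. Let $W$ be the 1-Wasserstein distance for the metric $|u-u'|+I(y\ne y')$. The axes are determined only up to an orthogonal transformation, so we use the loss
$$D(\mu,\mu')=\min_O W(\mu,O\mu'),$$
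where $O$ acts on the first argument. By Kantorovich duality, after one alignment of the axes, $D$ bounds the error in the averages of all 1-Lipschitz functions of the plot simultaneously.

The pointwise error of a reduction is
$$\ell(M)=\min_O n^{-1/2}\|\mathbf XM-\mathbf X\beta O\|_F=\min_O\|M-\beta O\|_n .$$
Matching points individually gives
$$W(\mu_M,\mu_{M'})\le\|M-M'\|,\qquad W(\hat\mu_M,\hat\mu_{M'})\le\|M-M'\|_n. \tag{1}$$

### 2.3 A symmetry criterion

Under (C1) and (C2), the law of $(X,Y)$ is unchanged by rotations about $\mathrm{span}(\beta)$, in the geometry of $\Sigma$. Two standardized reductions that are equally correlated with $\beta^\top X$ therefore have the same population plot. We measure how far a candidate is from having this property.

Let $\mathfrak F_k$ be the set of $k$-sparse $M\in\mathbb R^{p\times d}$ with $M^\top\hat\Sigma M=I_d$. Given a radius $h>0$, define the *asymmetry* of $M\in\mathfrak F_s$ by
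$$A(M)=\sup\Big\{W(\hat\mu_V,\hat\mu_{V'}):\ V,V'\in\mathfrak F_{3s},\ M^\top\hat\Sigma V=M^\top\hat\Sigma V',\ \|V-M\|_n\le2h\Big\}.$$
The constraints imply $\|V'-M\|_n=\|V-M\|_n$. Also $A(MO)=A(M)$.

### 2.4 Estimating the plot

Let $\tilde M\in\mathfrak F_s$ be a pilot estimate, which may use the same data. We take $\hat M$ to minimize $A(M)$, to within $1/n$, over
$$\{M\in\mathfrak F_s:\ \|M-\tilde M\|_n\le h\},$$
and report the ordinary scatter plot $\hat\mu_{\hat M}$. Since $\ell(\hat M)\le\ell(\tilde M)+h$, the pointwise accuracy of the pilot is retained when $h$ is of the order of its error.

Our default pilot is a subset-selection version of the estimator of Wang et al. (2015); see also Bunea et al. (2012). Let $\tilde B$ minimize $\|\mathbf L-\mathbf XB\|_F^2$ over $s$-sparse matrices of rank at most $d$. Let $\tilde M$ be any member of $\mathfrak F_s$ whose span contains the columns of $\tilde B$. On degenerate samples for which these objects do not exist, set $\tilde M=\hat M=0$.

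### 2.5 Theoretical properties

We begin with a deterministic inequality. It says that two nearby candidates with small asymmetry have almost the same plot, even when they differ point by point.

**Proposition 2.1.** *Suppose that all $3s\times3s$ principal submatrices of $\hat\Sigma$ are non-singular. If $M,M'\in\mathfrak F_s$ and $\|M-M'\|_n\le2h$, then*
$$D(\hat\mu_M,\hat\mu_{M'})\le A(M)+A(M').$$

The proof completes $M$ and $M'$ to an equilateral triangle. The inequality leads to our main upper bound, in which the error of any pilot is multiplied by $\sqrt\tau$.

**Theorem 2.1.** *Assume (C1) and (C2), and let $\sqrt\tau\le h\le6\sqrt d$ be non-random. For any pilot $\tilde M$,*
$$E\,D(\hat\mu_{\hat M},\mu_\beta)\le C\Big[r_n+h\sqrt\tau+\mathbb P\{\ell(\tilde M)>h/2\}\Big].$$

From now on, $\delta=\min(1,\sqrt\tau/\kappa)$.

**Corollary 2.1.** *Use the default pilot and $h=\min(6\sqrt d,C_1\sqrt\tau/\kappa)$, with $C_1$ a large enough constant. Then*
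$$\sup_{\mathfrak P(\kappa)}E\,D(\hat\mu_{\hat M},\mu_\beta)\le C(r_n+\delta\sqrt\tau).$$

For the lower bounds, put $\kappa_0=1/(128dG)$ and
$$\mathcal R=\inf_{\hat\mu}\sup_{\mathfrak P(\kappa)}E\,D(\hat\mu,\mu_\beta).$$
The infimum is over all estimators whose values are probability measures, whether or not they arise from a linear reduction.

**Theorem 2.2.** *Let $0<\kappa\le\kappa_0$.*

*(i) We have*
$$\mathcal R\ge c\Big\{n^{-1/\max(d,2)}+\frac{\delta\sqrt\tau}{\sqrt{\log n}}\Big\}.$$

*(ii) If $s\le p^{1/2-\varepsilon}$ for a fixed $0<\varepsilon\le1/4$, then, with $c$ and $n_0$ depending also on $\varepsilon$,*
$$\mathcal R\ge c\big\{n^{-1/\max(d,2)}+\delta\sqrt\tau\big\}.$$

*Both bounds hold even when it is known that $X\sim N(0,I_p)$.*

Combining the upper and lower bounds gives the minimax rate.

**Corollary 2.2.** *If $\kappa\le\kappa_0$, $s\le p^{1/2-\varepsilon}$ and $d\ne2$, then*
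$$\mathcal R\asymp n^{-1/\max(d,2)}+\min\Big\{\frac{s\log(ep/s)}{n\kappa},\ \sqrt{\frac{s\log(ep/s)}n}\Big\}.$$
*For $d=2$ the same holds up to a factor $\log n$ in the first term.*

No such gain is available for the loss of Wang et al. (2015). The next statement is an in-sample form of the known rate, included so that the comparison is made within one class.

**Proposition 2.2.** *If $\kappa\le\kappa_0$, then every estimator $\hat T\in\mathbb R^{n\times G}$ satisfies*
$$\sup_{\mathfrak P(\kappa)}n^{-1}E\|\hat T-\mathbf XB^0\|_F^2\ge c\tau .$$

For example, let $d=1$, let $\kappa\le\kappa_0$ be fixed, and let $s\log(ep/s)\asymp\sqrt n$. The reduced predictors can then be located only to within $n^{-1/4}$. The plot can be estimated to within $n^{-1/2}$, as if $\beta$ were known.

**Remark 2.1.** Theorem 2.1 does not require slicing. If $Y$ is real with $E|Y|^3\le1$, and the metric is $|u-u'|+|y-y'|$, it holds with $r_n$ computed in dimension $d+1$. The only change is that (3) below follows directly from the result cited there. The second inequality in (2) is not used in its proof.

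**Remark 2.2.** The bound of Wang et al. (2015) yields consistency only when $s^2=o(n)$, and hence $s=o(\sqrt p)$. Corollary 2.2 covers this range up to an arbitrarily small power of $p$. For larger $s$ we do not determine the remaining factor $\sqrt{\log n}$. Our estimator uses $s$, $d$, $\kappa$ and $\nu$, and we make no claim that it can be computed in polynomial time.

**Remark 2.3.** Several ingredients have precedents. Selecting a candidate by its worst discrepancy goes back to Yatracos (1985). Lemma 4.2 is a localized form of the uniform bounds for projected empirical measures in Niles-Weed & Rigollet (2022), and its concentration step is in the spirit of Kontorovich (2014). Hiding a sparse component is the device of Ingster et al. (2010) and Cai & Guo (2017). The passage from second moments to posterior overlaps follows an idea of Banks et al. (2018). Oscillations along a hidden direction appear in Bruna et al. (2021).

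## 3 An example

Let $\tilde{\mathbf X}$ be the centered design matrix, with rows $\tilde x_i^\top$. The estimator $\hat B$ of Wang et al. (2015) minimizes
$$Q_\lambda(B)=\|\mathbf L-\tilde{\mathbf X}B\|_F^2+2\lambda\|B\|_{2,1}$$
over matrices of rank at most $d$, where $\|B\|_{2,1}$ is the sum of the Euclidean norms of the rows. For well-conditioned $\Sigma$, their theory takes $\lambda^2$ of order $n\log n\log p$.

By a *plot of $\hat B$* we mean the empirical law of the points $(V^\top\tilde x_i,y_i)$, where the $d$ columns of $V$ lie in the column space of $\hat B$ and $V^\top\tilde{\mathbf X}^\top\tilde{\mathbf X}V/n\preceq I_d$. This includes the usual standardized plot.

**Proposition 3.1.** *Let $\kappa\le\kappa_0$. There is a law in $\mathfrak P(\kappa)$, with $X\sim N(0,I_p)$, for which the following holds with probability tending to one as $n\to\infty$. For every $\lambda\ge C\sqrt{n\log p}$ and every minimizer $\hat B$, every plot $\hat\mu$ of $\hat B$ satisfies $D(\hat\mu,\mu_\beta)\ge c\delta$.*

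In the example, the first index contains many small coefficients whose total length is of order $\delta$, and the link oscillates on that scale. The group LASSO sets these coefficients to zero, which erases the oscillation from the plot. For the same law, Corollary 2.1 gives the error $O(r_n+\delta\sqrt\tau)$.

## 4 Proofs

### 4.1 Upper bounds

We use two standard facts.

First, for $n$ independent isotropic sub-Gaussian vectors in $\mathbb R^k$, the sample second-moment matrix is within $C(\sqrt k+t)/\sqrt n$ of the identity in operator norm with probability at least $1-2e^{-ct^2}$, provided that this bound is at most one (Vershynin 2012, Theorem 5.39). Apply this on each of the at most $e^{7n\tau}$ supports of size $7s$. On each support, also apply the sub-Gaussian Hoeffding inequality to a $1/2$-net of the unit sphere. We obtain an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le1/n$ on which, for all $7s$-sparse vectors $v$ and all $g$,
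$$|v^\top(\hat\Sigma-\Sigma)v|\le\xi\|v\|^2,\qquad |(P_n-P)\{v^\top XI(Y=g)\}|\le\xi\|v\|, \tag{2}$$
where $\xi=C\sqrt\tau\le1/4$. The first inequality also gives $|v^\top(\hat\Sigma-\Sigma)v'|\le\xi\|v\|\|v'\|$ whenever the two supports together have at most $7s$ elements.

Second, for a law on $\mathbb R^d$ with third absolute moment $m^3$, the expected Wasserstein error of the empirical law of $N$ observations is at most $Cmr_N$ (Fournier & Guillin 2015, Theorem 1). This implies
$$E\,W(\hat\mu_V,\mu_V)\le Cr_n\quad\text{for non-random }V\text{ with }\|V\|\le C. \tag{3}$$
To see this, let $\pi_g=\mathbb P(Y=g)$, ignore slices with $\pi_g=0$, and let $N_g$ be the size of slice $g$. The conditional third moment of $|V^\top X|$ in that slice is at most $C/\pi_g$. Treating the conditional laws and the slice frequencies separately bounds the left side of (3) by
$$C\sum_g\pi_g^{-1/3}\big\{E(N_gr_{N_g}/n)+E|N_g/n-\pi_g|\big\},$$
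with $r_0=0$. Since $Nr_N/n\le(N/n)^{1/2}r_n$ for $N\le n$, each expression in braces is at most $C\pi_g^{1/2}r_n$.

**Proof of Proposition 2.1.** Using a singular value decomposition, multiply $M$ and $M'$ on the right by orthogonal matrices so that
$$M^\top\hat\Sigma M'=\mathrm{diag}(\rho_1,\dots,\rho_d),\qquad 0\le\rho_j\le1 .$$
This changes neither $A$ nor $D$, and it does not increase $\|M-M'\|_n^2=2d-2\,\mathrm{trace}(M^\top\hat\Sigma M')$.

Choose $3s$ coordinates that contain both supports. As $3s\ge3d$, there are vectors $v_1,\dots,v_d$ on these coordinates that are $\hat\Sigma$-orthonormal and $\hat\Sigma$-orthogonal to all columns $M_j$ and $M_j'$. Define $V$ by its columns
$$V_j=\frac{\rho_j}{1+\rho_j}(M_j+M_j')+\Big(1-\frac{2\rho_j^2}{1+\rho_j}\Big)^{1/2}v_j .$$
Direct calculation shows that $V\in\mathfrak F_{3s}$ and
$$M^\top\hat\Sigma V=M'^\top\hat\Sigma V=\mathrm{diag}(\rho_1,\dots,\rho_d).$$
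The pair $(M',V)$ is therefore admissible in the definition of $A(M)$, and $(M,V)$ is admissible in that of $A(M')$. Hence
$$W(\hat\mu_M,\hat\mu_{M'})\le W(\hat\mu_M,\hat\mu_V)+W(\hat\mu_V,\hat\mu_{M'})\le A(M')+A(M).\qquad\square$$

On $\mathcal E$, put $\bar\beta=\beta(\beta^\top\hat\Sigma\beta)^{-1/2}\in\mathfrak F_s$. Then
$$\|\bar\beta-\beta\|_n=\|I_d-(\beta^\top\hat\Sigma\beta)^{1/2}\|_F\le\|I_d-\beta^\top\hat\Sigma\beta\|_F. \tag{4}$$
The right side is at most $\sqrt d\,\xi$ on $\mathcal E$, and its expectation is at most $Cn^{-1/2}$. The next two lemmas control $A(\bar\beta)$.

**Lemma 4.1.** *On $\mathcal E$, if $V,V'\in\mathfrak F_{3s}$ and $\bar\beta^\top\hat\Sigma V=\bar\beta^\top\hat\Sigma V'$, then*
$$W(\mu_V,\mu_{V'})\le C\xi\|V-\bar\beta\|_n .$$

*Proof.* Let $H=\bar\beta^\top\hat\Sigma V$, $w=V-\bar\beta H$ and $w'=V'-\bar\beta H$. Then
$$\beta^\top\hat\Sigma w=\beta^\top\hat\Sigma w'=0,\qquad w^\top\hat\Sigma w=w'^\top\hat\Sigma w'=I_d-H^\top H,$$
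and $\|w\|_n=\|w'\|_n\le\|V-\bar\beta\|_n$.

Let $\Pi=\beta\beta^\top\Sigma$ be the $\Sigma$-orthogonal projection onto $\mathrm{span}(\beta)$. Put $z=w-\Pi w$ and $z'=w'-\Pi w'$. For $v\in\mathbb R^d$, (2) gives
$$\|\Pi wv\|=|\beta^\top(\Sigma-\hat\Sigma)wv|\le\xi\|wv\|.$$
By Pythagoras' theorem and (2) again,
$$(1-\xi)\|wv\|_n^2\le\|zv\|^2\le(1-\xi)^{-1}\|wv\|_n^2 .$$
The same statements hold for $w'$ and $z'$, and $\|wv\|_n=\|w'v\|_n$.

It follows that $zv\mapsto z'v$ is a well-defined linear bijection between two subspaces of the $\Sigma$-orthogonal complement of $\mathrm{span}(\beta)$. Its singular values for the $\Sigma$ inner product lie in $[1-\xi,(1-\xi)^{-1}]$. Extend its polar factor to a $\Sigma$-isometry $S$ of $\mathbb R^p$ with $S\beta=\beta$. Then $\|Sz-z'\|\le2\xi\|z\|$, so
$$\|SV-V'\|\le\|Sz-z'\|+\|\Pi w\|+\|\Pi w'\|\le C\xi\|V-\bar\beta\|_n .$$

Since $S^\top\Sigma S=\Sigma$, condition (C1) shows that $S^\top X$ has the law of $X$. Since $\beta^\top S^\top X=\beta^\top X$, condition (C2) then shows that $(S^\top X,Y)$ has the law of $(X,Y)$. Thus $\mu_{SV}=\mu_V$, and (1) finishes the proof. $\square$

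**Lemma 4.2.** *For non-random $0<t\le C$, let $\mathfrak C_t$ be the set of $3s$-sparse $V\in\mathbb R^{p\times d}$ with $\|V-\beta\|\le t$. Then*
$$E\Big\{I(\mathcal E)\sup_{V\in\mathfrak C_t}W(\hat\mu_V,\mu_V)\Big\}\le C(r_n+t\sqrt\tau).$$

*Proof.* On each support of size $3s$, take a $t\sqrt\tau$-net of $\mathfrak C_t$ for the norm $\|\cdot\|$. The union $\mathcal N$ of these nets has at most $\binom p{3s}(3/\sqrt\tau)^{3sd}$ elements. Since $1/\tau\le p/s$, we have $\log|\mathcal N|\le Cn\tau$. On $\mathcal E$, by (1) and (2), passing from $V$ to its net point changes $W(\hat\mu_V,\mu_V)$ by at most $3t\sqrt\tau$.

For $V\in\mathcal N$, define
$$T_V=\sup_f\,(P_n-P)\{f(V^\top X,Y)-f(\beta^\top X,Y)\},$$
where $f$ ranges over the 1-Lipschitz functions. Duality and (3) give
$$W(\hat\mu_V,\mu_V)\le W(\hat\mu_\beta,\mu_\beta)+T_V,\qquad ET_V\le Cr_n .$$

Every function in braces in the definition of $T_V$ is bounded in absolute value by $e(X)=|(V-\beta)^\top X|$, whose sub-Gaussian norm is at most $Ct$. Replacing observation $i$ by $(x_i',y_i')$ therefore changes $T_V$ by at most $\{e(x_i)+e(x_i')\}/n$. The $i$-th increment of the Doob martingale of $T_V$ is thus bounded in absolute value by $\{e(x_i)+Ee(X)\}/n$, so it is conditionally sub-Gaussian with constant $Ct/n$. Consequently,
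$$E\exp\{u(T_V-ET_V)\}\le\exp(Cu^2t^2/n),\qquad u\in\mathbb R .$$
The maximal inequality for sub-Gaussian variables now gives
$$E\max_{V\in\mathcal N}(T_V-ET_V)\le Ct\sqrt{\log|\mathcal N|/n}\le Ct\sqrt\tau.\qquad\square$$

**Proof of Theorem 2.1.** Work on $\mathcal E\cap\{\ell(\tilde M)\le h/2\}$, and choose $O$ with $\|\tilde M-\beta O\|_n\le h/2$. The matrix $\mathbf X\bar\beta O/\sqrt n$ is the polar factor of $\mathbf X\beta O/\sqrt n$, so it is the nearest matrix with orthonormal columns. Hence $\|\bar\beta O-\beta O\|_n\le h/2$, and $\|\bar\beta O-\tilde M\|_n\le h$.

Thus $\bar\beta O$ is feasible in the definition of $\hat M$. It follows that $A(\hat M)\le A(\bar\beta)+1/n$ and $\|\hat M-\bar\beta O\|_n\le2h$. Proposition 2.1 and (1) give
$$D(\hat\mu_{\hat M},\mu_\beta)\le2A(\bar\beta)+n^{-1}+\|\bar\beta-\beta\|_n+W(\hat\mu_\beta,\mu_\beta).$$

By (2), (4) and $h\ge\sqrt\tau$, all matrices admissible in the definition of $A(\bar\beta)$ lie in $\mathfrak C_t$ with $t=Ch$. Lemma 4.1 therefore yields
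$$A(\bar\beta)\le C\xi h+2\sup_{V\in\mathfrak C_t}W(\hat\mu_V,\mu_V).$$
Take expectations on the event considered, using Lemma 4.2, (3) and (4). Outside that event the loss is at most $2\sqrt d+1$, because the first argument has second moment at most $d$ in both plots. $\square$

**Proof of Corollary 2.1.** Work on $\mathcal E$ and let $\Delta=\tilde B-B^0$. Since $B^0$ is feasible for the pilot,
$$\|\Delta\|_n^2\le2\langle \mathbf X^\top\mathbf L/n-\Sigma B^0,\Delta\rangle-2\langle(\hat\Sigma-\Sigma)B^0,\Delta\rangle\le2\xi(\sqrt G+1)\|\Delta\| .$$
Therefore $\|\Delta\|_n\le C\sqrt\tau$.

Write $B^0=\bar\beta\Gamma$. By (2), $\sigma_d(\Gamma)\ge\kappa/2$. With $\tilde\Pi=\tilde M\tilde M^\top\hat\Sigma$,
$$\tfrac\kappa2\|(I-\tilde\Pi)\bar\beta\|_n\le\|(I-\tilde\Pi)B^0\|_n\le\|\Delta\|_n .$$
If $\rho_j$ are the singular values of $\tilde M^\top\hat\Sigma\bar\beta$, then
$$\min_O\|\tilde M-\bar\beta O\|_n^2=2\sum_j(1-\rho_j)\le2\sum_j(1-\rho_j^2)=2\|(I-\tilde\Pi)\bar\beta\|_n^2\le 2d .$$
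Together with (4), these bounds give $\ell(\tilde M)\le\min(3\sqrt d,C\sqrt\tau/\kappa)\le h/2$ on $\mathcal E$. Now apply Theorem 2.1. $\square$

### 4.2 Lower bounds

All our examples come from one family. Let $\psi_1,\dots,\psi_d$ be functions on $\{1,\dots,G\}$ that have mean zero and are orthonormal under the uniform law. Then $|\psi_j|\le\sqrt G$. Put
$$a_0=\frac1{2d\sqrt G},\qquad \alpha=4\sqrt G\kappa\le\frac{a_0}{16}.$$
Take $X\sim N(0,I_p)$ and $U=\beta^\top X$, where $\beta$ is $s$-sparse with orthonormal columns. For a function $m$ with $|m|\le a_0$, set
$$\mathbb P(Y=g\mid X)=\frac1G\Big\{1+\psi_1(g)m(U)+\alpha\sum_{j=2}^d\psi_j(g)\sin U_j\Big\}. \tag{5}$$
The expression in braces lies in $[1/2,3/2]$, and $E\{\psi_1(Y)\mid X\}=m(U)$. For a common $\beta$, the $\chi^2$ divergence between the laws given by $m$ and $m'$ is at most $2E\{m(U)-m'(U)\}^2$.

Suppose that $E\{U_1m(U)\}\ge\alpha/4$ and that $E\{U_jm(U)\}=0$ for $j\ge2$. Since $E(U_j\sin U_j)=e^{-1/2}$, the rows of $\beta^\top B^0$ are then orthogonal and have length at least $\kappa$, so the law belongs to $\mathfrak P(\kappa)$. Every $m$ used below satisfies these conditions; note that adding an even function does not affect them.

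We separate plots by two rotation-invariant functionals. For $\omega\ge1$, let
$$F(\mu)=\sup_{|v|=1}\int\psi_1(y)\sin(v^\top u)\,d\mu,\qquad F_\omega(\mu)=\sup_{|v|=1}\int\psi_1(y)\cos(\omega v^\top u)\,d\mu .$$
Their Lipschitz constants with respect to $D$ are at most $2\sqrt G$ and $2\sqrt G\,\omega$. Gaussian integration gives, for $t,\rho>0$,
$$F(\mu_\beta)=te^{-(1+\rho^2)/2}\sinh\rho\quad\text{when }m(u)=t\sin(\rho u_1). \tag{6}$$
For $m_a(u)=\alpha\sin u_1+a\cos(\omega u_1)$ with $a\ge0$, parity gives
$$F_\omega(\mu_\beta)=0\ \text{ if }a=0,\qquad F_\omega(\mu_\beta)\ge a/2\ \text{ in general}. \tag{7}$$

*A prior on the subspace.* Let $k=s-d$ and $q=\lfloor(p-d)/k\rfloor$. Then $q\ge p/(2s)\ge2^8$ and $k\log q\ge cn\tau$. Form $k$ disjoint blocks of $q$ coordinates within $\{d+1,\dots,p\}$. Independently in each block, choose one coordinate uniformly. Let $\theta$ equal $k^{-1/2}$ on the chosen coordinates and zero elsewhere. For $0<\sigma\le1/2$ and $\rho=(1-\sigma^2)^{1/2}$, put
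$$\beta_\theta=(\rho e_1+\sigma\theta,\ e_2,\dots,e_d).$$
For two independent draws, $\theta^\top\theta'=J/k$ with $J\sim\mathrm{Binomial}(k,1/q)$.

Let $P_{\theta,a}$ be the law (5) with $\beta_\theta$ and $m_a$. Its population plot does not depend on $\theta$. Let $P_*$ be the law (5) with $\beta=(e_1,\dots,e_d)$ and $m_*(u)=\alpha e^{-\sigma^2/2}\sin(\rho u_1)$. Both $m_a$ and $m_*$ will be regarded as functions of $u_1$. We claim that
$$E_*\Big(\frac{dP_{\theta,a}}{dP_*}\frac{dP_{\theta',a}}{dP_*}\Big)\le1+2a^2e^{-\omega^2\sigma^2}+4(\alpha^2\sigma^2+a^2)\,\theta^\top\theta'. \tag{8}$$

Indeed, summing over $g$ shows that the left side equals $1+E(w\zeta_\theta\zeta_{\theta'})$. Here $w\in[0,2]$ is a function of $X_1,\dots,X_d$, and $\zeta_\theta=m_a(\rho X_1+\sigma\theta^\top X)-m_*(X_1)$. Conditionally on $X_1,\dots,X_d$, the variable $\zeta_\theta$ has mean $ae^{-\omega^2\sigma^2/2}\cos(\omega\rho X_1)$ and variance at most $2(\alpha^2\sigma^2+a^2)$. By the Hermite expansion, its conditional covariance with $\zeta_{\theta'}$ is at most $\theta^\top\theta'$ times that variance. This proves (8).

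For Theorem 2.2 and Proposition 2.2 we may assume $\kappa\ge\sqrt\tau$. Replacing a smaller $\kappa$ by $\sqrt\tau$ shrinks the class and leaves $\delta$ unchanged, and $\sqrt\tau\le\kappa_0$ when $\tau_0$ is small. Given $0<\gamma\le1/4$, choose
$$\sigma=c_1\delta,\qquad a_1=c_1\sqrt\tau,\qquad \omega=\sqrt{12\log n}/\sigma,$$
with $c_1=c_1(\gamma,d,G)\le1/2$ so small that $a_1\le a_0/2$ and
$$4n(\alpha^2\sigma^2+a_1^2)\le\gamma k\log q. \tag{9}$$
We take $\gamma=1/4$ except in the proof of Theorem 2.2(ii).

**Lemma 4.3.** *Draw $\theta$ from the prior. Given $\theta$, draw at most $n$ independent observations, each from a prescribed one of $P_{\theta,0}$ and $P_{\theta,a_1}$. If $R$ is the inner product of two conditionally independent draws from the posterior, then*
$$\mathbb P(R>1/2)\le4q^{-k/8}.$$

*Proof.* Let $\Lambda_\theta$ be the likelihood ratio of the sample with respect to the product of copies of $P_*$, and let $\Lambda$ be its prior mean. With integrals taken over the prior,
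$$\mathbb P(R>1/2)=E_*\Big\{\Lambda^{-1}\iint\Lambda_\theta\Lambda_{\theta'}I(\theta^\top\theta'>1/2)\Big\}.$$
The expression in braces is at most $\Lambda$, so the event $\{\Lambda\le q^{-k/8}\}$ contributes at most $q^{-k/8}$. By (8) and (9), $E_*(\Lambda_\theta\Lambda_{\theta'})\le eq^{J/4}$. The complementary event therefore contributes at most
$$eq^{k/8}\sum_{j>k/2}\binom kjq^{-3j/4}\le eq^{k/8}2^kq^{-3k/8}\le eq^{-k/8}.\qquad\square$$

**Proof of Theorem 2.2.** We use Le Cam's method in the following form. Take two mixtures of $n$-sample laws from $\mathfrak P(\kappa)$. Suppose that all components of the first have plot $\mu$ and all components of the second have plot $\mu'$. If the mixtures are within $1/2$ in total variation, then $\mathcal R\ge D(\mu,\mu')/4$.

*Step 1: sampling error.* Fix $\beta=(e_1,\dots,e_d)$. Compare $m=\alpha\sin u_1$ with $m=(\alpha+cn^{-1/2})\sin u_1$. The $\chi^2$ bound after (5), together with (6), gives $\mathcal R\ge cn^{-1/2}$.

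Now let $d\ge3$ and $K=\lceil n^{1/d}\rceil$. Divide $[0,1]^d$ into $K^d$ equal cubes with interiors $C_j$. Let $\varphi_j(u)$ be $K$ times the distance from $u$ to the complement of $C_j\cup(-C_j)$. These functions are even, are bounded by $1/2$, and are positive on disjoint sets. Also $E\varphi_j^2(U)\ge cK^{-d}$.

For $b\in\{0,1\}^{K^d}$, take $m=\alpha\sin u_1+c_2\sum_jb_j\varphi_j$, and call its plot $\mu^b$. The function $K^{-1}\psi_1(y)\sum_j(b_j-b_j')\varphi_j(u)$ is $C$-Lipschitz. Integrating it gives
$$W(\mu^b,\mu^{b'})\ge cc_2K^{-d-1}\sum_j|b_j-b_j'| .$$
The Varshamov–Gilbert lemma (Tsybakov 2009, Lemma 2.9) supplies at least $2^{n/8}$ vectors at mutual Hamming distance at least $K^d/8$. Their plots are $4\eta$-separated in $W$, with $\eta=cc_2/K$.

To pass to $D$, take an $\eta/2$-net of the orthogonal group in Frobenius norm, of size at most $(C/\eta)^{d^2}$. If $D(\mu^{b'},\mu^b)\le\eta$, then $W(\mu^{b'},O\mu^b)\le3\eta/2$ for some $O$ in the net. For given $b$, each such $O$ accounts for at most one $b'$. Greedy selection therefore leaves at least $2^{n/9}$ plots that are $\eta$-separated in $D$.

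The Kullback–Leibler divergences between the corresponding samples are at most $2nc_2^2$. For small $c_2$, Fano's inequality gives $\mathcal R\ge cn^{-1/d}$.

*Step 2: part (ii).* Take $\gamma=\varepsilon$. By (8) and (9), the $\chi^2$ divergence of the prior mixture of $P_{\theta,0}^n$ from $P_*^n$ is at most
$$Eq^{\varepsilon J}-1\le\exp(kq^{\varepsilon-1})-1\le\exp(2p^{-\varepsilon})-1 .$$
Here we used $q\ge p^{1/2+\varepsilon}/2$ and $(1/2+\varepsilon)(1-\varepsilon)\ge1/2$. The bound tends to zero. By (6), the values of $F$ at the two plots differ by
$$\alpha e^{-1}(\sinh1-\sinh\rho)\ge\frac{\alpha\sigma^2}{2e}\ge c\kappa\delta^2=c\delta\sqrt\tau .$$
With Step 1, this proves (ii).

*Step 3: part (i).* If $k\log q<48\log n$, then $\delta\sqrt{\tau/\log n}\le Cn^{-1/2}$, and Step 1 suffices. Assume therefore that $k\log q\ge48\log n$.

Let $H_i$ be the prior mixture in which the first $i$ observations follow $P_{\theta,a_1}$ and the others follow $P_{\theta,0}$. The observations other than the $i$-th have the same joint law under $H_i$ and $H_{i-1}$. Let $\pi$ be the posterior given those observations. It is independent of $x_i$. Writing $U_\theta=(\rho e_1+\sigma\theta)^\top x_i$, we obtain from (5) and the Cauchy–Schwarz inequality that
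$$\mathrm{TV}(H_i,H_{i-1})\le a_1E\Big|\int\cos(\omega U_\theta)\,d\pi(\theta)\Big|\le\big[E\{\cos(\omega U_\theta)\cos(\omega U_{\theta'})\}\big]^{1/2},$$
where $\theta$ and $\theta'$ are conditionally independent draws from $\pi$.

Given these draws, $U_\theta$ and $U_{\theta'}$ are standard normal with correlation $1-\sigma^2(1-R)\ge0$, where $R=\theta^\top\theta'$. The conditional expectation of the product of cosines is therefore at most $\exp\{-\omega^2\sigma^2(1-R)\}$. By Lemma 4.3, the unconditional expectation is at most
$$n^{-6}+4q^{-k/8}\le5n^{-6}.$$
Summing over $i$ gives $\mathrm{TV}(H_0,H_n)\le\sqrt5\,n^{-2}$. By (7), the two plots are separated in $D$ by at least
$$ca_1/\omega\ge c\delta\sqrt{\tau/\log n}.$$
With Step 1, this proves (i). $\square$

**Proof of Proposition 2.2.** Use the prior mixture of $P_{\theta,0}^n$. The component of the $i$-th row of $\mathbf XB^0$ along the unit vector $\psi_1/\sqrt G$ is
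$$\alpha(eG)^{-1/2}(\rho x_{i1}+\sigma\theta^\top x_i).$$
Let $\pi$ be the posterior without observation $i$. By (5), the full posterior has density at least $1/3$ with respect to $\pi$. Hence, for large $n$,
$$E\,\mathrm{Var}(\theta^\top x_i\mid\text{all data})\ge\tfrac13E\,\mathrm{Var}_\pi(\theta^\top x_i)=\tfrac13(1-ER)\ge\tfrac1{12},$$
by Lemma 4.3 and $k\log q\ge c\log n$. The Bayes risk for each row is thus at least $c\alpha^2\sigma^2\ge c\tau$. $\square$

**Proof of Proposition 3.1.** Fix any $\theta$ in the support of the prior. Take the law $P_{\theta,a}$, now with
$$\sigma=\delta/2,\qquad a=a_0/2,\qquad \omega=3/\sigma .$$
For $j>d$,
$$|E\{X_jI(Y=g)\}|\le C\alpha\sigma/\sqrt k\le C\sqrt{\log(p)/n}.$$
Since $\log p\le n$, Bernstein's inequality and a union bound show that, with probability tending to one,
$$|\tilde{\mathbf X}_{*j}^\top\mathbf L|+\max_{l\le d}|\tilde{\mathbf X}_{*j}^\top\tilde{\mathbf X}_{*l}|\le C\sqrt{n\log p}\quad\text{for all }j>d,$$
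where $\tilde{\mathbf X}_{*j}$ is the $j$-th column. With probability tending to one, the sample covariance matrix of the first $d$ predictors is also at least $I_d/4$. Work on these events.

Let $B^\dagger$ minimize $Q_\lambda$ among matrices supported on the first $d$ rows. From $Q_\lambda(B^\dagger)\le Q_\lambda(0)=n$ we get $\|\tilde{\mathbf X}B^\dagger\|_F\le2\sqrt n$, and hence $\|B^\dagger\|_F\le4$. If the constant in the statement is large enough, then
$$|\tilde{\mathbf X}_{*j}^\top(\mathbf L-\tilde{\mathbf X}B^\dagger)|<\lambda\quad\text{for all }j>d .$$
By the Karush–Kuhn–Tucker conditions, $B^\dagger$ minimizes $Q_\lambda$ without any constraint. All unconstrained minimizers have the same fitted values, so the strict inequality forces them all to vanish outside the first $d$ rows. As $B^\dagger$ has rank at most $d$, every rank-constrained minimizer $\hat B$ is one of them.

For any plot $\hat\mu$ of $\hat B$, the matrix $V$ is therefore supported on the first $d$ rows and has operator norm at most 2. Write $X_{[d]}=(X_1,\dots,X_d)^\top$. Centering changes only a phase, so
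$$F_\omega(\hat\mu)\le\sup_{w\in\mathbb R^d,\ |w|\le2}\big|P_n\{\psi_1(Y)\exp(\mathrm i\omega w^\top X_{[d]})\}\big| .$$
With $P$ in place of $P_n$, the supremum is at most
$$E\big|E\{m_a(U)\mid X_{[d]}\}\big|\le\alpha+ae^{-9/2}<a/7 .$$
Because $\omega\le6\sqrt n$, Hoeffding's inequality on a $1/n$-net shows that the difference between $P_n$ and $P$ tends to zero in probability, uniformly in $w$.

Thus, with probability tending to one, $F_\omega(\hat\mu)\le a/4$ for all the plots considered. By (7), $F_\omega(\mu_\beta)\ge a/2$. We conclude that
$$D(\hat\mu,\mu_\beta)\ge \frac{a}{8\sqrt G\,\omega}\ge c\delta.\qquad\square$$
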